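# The Exact Effective Sample Size for Risk Estimation under Dependent Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for risk estimation under covariate shift have been extended to dependent data by substituting an effective sample size into an upper bound. This does not determine how much information the data contain. We find the exact local minimax risk in a nonparametric model of stationary sequences that allows dependent covariates and autocorrelated, heteroscedastic, non-Gaussian residuals. A data-driven mean-matching estimator attains the bound and gives valid confidence intervals. The optimal weights are generally not the density ratio. In solvable models, the bound is built from arithmetic, geometric or harmonic means of the residual spectrum, according as the weights may use the current covariate, its past or its whole path. For densely sampled Gaussian trajectories we also find the exact minimax constant for every compactly supported target. It is finite precisely when the target has finite Riesz energy, so the parametric rate can hold for targets that have no density ratio and that the source never visits.

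## 1 Introduction

A predictor is often evaluated on labelled data from one covariate distribution and deployed under another. If the regression function is shared, its target risk can be estimated by reweighting the source losses. Kernel Mean Matching (KMM) chooses the weights by aligning feature means (Huang et al., 2006; Yu and Szepesvári, 2012).

In monitoring applications, neighbouring observations are dependent. Zaytsev, Koldasbayeva and Serov (2026) extend the KMM guarantee to mixing covariates. Their squared-error bound contains a term $B^2/n_{\rm eff}$, where $B$ bounds the density ratio and $n_{\rm eff}$ is an effective sample size. They approximate $n_{\rm eff}$ from the persistence of the covariates and the smoothness of the loss. They assume conditionally independent residuals, and suggest that residual dependence may contribute to the undercoverage they observe on real data.

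We ask the question behind that analysis: **how many independent observations is a dependent sample worth for estimating a target risk?** An answer needs a lower bound for all estimators and an estimator with the same constant. Our contributions are as follows.

1. We determine the exact local minimax risk for stationary mixing data, without a Markov assumption or a model for the likelihood (Theorem 1).
2. We attain it with mean-matching weights that yield asymptotically exact intervals. No smoothness of the density ratio or of the transition law is needed.
3. We compute the bound in closed form (Theorem 2). Density-ratio weights can be inefficient by an arbitrary factor, and the effective sample size can exceed $n$ by an arbitrary factor.
4. For the Gaussian trajectories of Zaytsev et al. with long correlation length, we find the exact constant and the condition that replaces overlap (Theorem 3).

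## 2 Related Work

For independent samples, the efficiency bound is classical (Hahn, 1998; Chen, Hong and Tarozzi, 2008), and kernel balancing attains it (Hirshberg, Maleki and Zubizarreta, 2019). Minimizing a variance subject to balance follows Zubizarreta (2015). Bounds for conditional moment restrictions with independent units are due to Chamberlain (1987) and, with unknown functions, to Ai and Chen (2012).

For time series, Hansen (1985) computes the best variance within a class of moment estimators of a finite-dimensional parameter. Our variational formula is of that type. Optimality beyond such classes is studied by Greenwood and Wefelmeyer (1995) for Markov chains, and by Carrasco and Florens (2014) and the preprint arXiv:2612.30007 for moment restriction models. We are not aware of an exact bound that covers an unknown regression function, infinitely many conditioning lags and general mixing laws. Our proof borrows Chamberlain's strategy of passing to a tractable nearby law, and the random cutting used in the stationary bootstrap (Politis and Romano, 1994).

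Residual correlation is known to improve constants in nonparametric regression (Xiao, Linton, Carroll and Mammen, 2003; Linton and Mammen, 2008). The spectral means in Theorem 2 descend from Szegő–Kolmogorov prediction theory, Grenander (1954), and the forward filtering of Hayashi and Sims (1983). Parametric rates for local quantities are known to arise in continuous time from irregular sample paths (Castellana and Leadbetter, 1986). In Theorem 3 the covariate paths are smooth, and the gain comes from the residuals.

**Table 1: Relation to earlier theory.**

| Reference | Setting | Result |
|---|---|---|
| Hirshberg et al. | Covariate shift, independent data | Efficient weights |
| Hansen | Time series, finite-dimensional parameter | Best moment estimator |
| Zaytsev et al. | Mixing covariates, independent residuals | Upper bound for KMM |
| **This paper** | **Dependent covariates and residuals** | **Exact minimax constants** |

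## 3 Theory

### 3.1 Problem Setup

The source $(X_t,Y_t)_{t\in\mathbb Z}$ takes values in $[0,1]^d\times[0,1]$, and the target $(X'_t)_{t\in\mathbb Z}$ in $[0,1]^d$. The two sequences are strictly stationary and independent of each other. We observe $n$ and $n'$ consecutive terms, with $n'/n\to\rho\in(0,\infty)$.

Write $\mathbb P$ for the pair of process laws, $P$ and $Q$ for the covariate marginals, and $\mathbf X$ for the whole source covariate path. Fix a set of lags $J\subset\mathbb Z$ containing $0$, and put $\mathcal G_t=\sigma(X_{t+k}:k\in J)$. For constants $C_0$, $B$ and $s>d$, the model $\mathcal M_J$ consists of the laws satisfying Assumptions 1–4.

**Assumption 1 (Exogeneity).** $E[Y_t\mid\mathcal G_t]=m(X_t)$, with Hölder norm $\|m\|_{C^s}<C_0$.

The estimand is $\mu=Qm=\int m\,dQ$, and the residuals are $\epsilon_t=Y_t-m(X_t)$. When $Y_t$ is the loss of a fixed predictor, $\mu$ is its target risk under covariate shift.

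**Remark 1 (Choice of Lags).** For $J=\{0\}$, the identity merely defines $m$. For $J=\mathbb Z_{\le0}$, earlier covariates have no further effect on the mean, but later covariates may respond to labels. The choice $J=\mathbb Z$ is the residual assumption of Zaytsev et al. with independence removed.

**Assumption 2 (Overlap).** $P$ has a density $p$ with $\|p\|_\infty,\|1/p\|_\infty<C_0$, and $\omega=dQ/dP$ satisfies $\|\omega\|_\infty<B$.

**Assumption 3 (Mixing).** Both sequences have $\beta$-mixing coefficients with $\sup_{k\ge1}e^{\sqrt k}\beta(k)<C_0$.

**Assumption 4 (Nondegenerate Noise).** For some $c>1/C_0$ and every $\ell$, $\operatorname{Cov}(Y_{1:\ell}\mid\mathbf X)\succeq cI$ almost surely.

For $w\in L^2(\mathcal G_0)$, let $w_t$ be its shift by $t$, and define
$$A_kw=E[\epsilon_0\epsilon_kw_k\mid\mathcal G_0].$$
The next condition is needed only at the law where the bound is evaluated.

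**Assumption 5 (Summable Residual Covariances).** $\sum_{k\in\mathbb Z}\|A_k\|<\infty$, in operator norm on $L^2(\mathcal G_0)$.

It suffices that $\sum_k\|E[\epsilon_0\epsilon_k\mid\mathcal G_0\vee\mathcal G_k]\|_\infty<\infty$. This holds whenever $Y_t=F(X_t,H_t)$ for a latent stationary sequence $H$ that is independent of $\mathbf X$ and has summable mixing coefficients.

Put $A=\sum_kA_k$, so that $\langle w,Aw\rangle$ is the long-run variance of $w_t\epsilon_t$. Define
$$V_J=\min\big\{\langle w,Aw\rangle:\ w\in L^2(\mathcal G_0),\ E[w\mid X_0]=\omega(X_0)\big\},\tag{1}$$
$$V_{\rm te}=\sum_{k\in\mathbb Z}\operatorname{Cov}\big(m(X'_0),m(X'_k)\big),\qquad V=V_J+V_{\rm te}/\rho .$$

**Lemma 1 (Optimal Weights).** Problem (1) has a unique minimizer $w^*$. A feasible $w$ is the minimizer if and only if $Aw=g(X_0)$ for some $g\in L^2(P)$. In that case $V_J=Qg$.

*Proof.* The operator $A$ is bounded and self-adjoint. By Assumption 4,
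$$\langle w,Aw\rangle=\lim_{\ell\to\infty}\ell^{-1}E\Big(\sum_{t=1}^\ell w_t\epsilon_t\Big)^2\ge c\|w\|_2^2.\tag{2}$$
The feasible set is $\omega(X_0)+L^2(X_0)^\perp$. The minimizer therefore exists, is unique, and is characterized by $Aw\in L^2(X_0)$. Finally, $\langle w,g(X_0)\rangle=Qg$. ∎

We write $g^*$ for the function with $Aw^*=g^*(X_0)$.

**Mean Matching with Lagged Features.** Divide $[0,1]^d$ into $D\asymp n^\nu$ congruent cubes, where $d/(2s)<\nu<1/2$. Let $\mathcal S$ be the space of piecewise polynomials of degree at most $\lfloor s\rfloor$ on these cubes. Write $\hat P,\hat Q$ for sample averages and $\hat\Pi$ for least-squares regression on $\mathcal S$. Set $\hat m=\hat\Pi Y$ and $\hat\epsilon_t=Y_t-\hat m(X_t)$. Let $\hat\omega\in\mathcal S$ solve $\hat P[\hat\omega u]=\hat Qu$ for all $u\in\mathcal S$.

Enumerate the monomials in the coordinates of $(X_k)_{k\in J}$ as $\psi_1,\psi_2,\dots$, with $\psi_l$ using only lags $|k|\le l$. Put $K=\lceil\log n\rceil$. The first and last $K$ observations only supply lags, and we let $n$ count the others. For $a\in\mathbb R^K$, define
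$$\hat w^a_t=\hat\omega(X_t)+\sum_{l\le K}a_l\big\{\psi_{l,t}-(\hat\Pi\psi_l)(X_t)\big\}.$$
Every such weight vector matches the target exactly on $\mathcal S$:
$$\hat P[\hat w^au]=\hat Qu\qquad(u\in\mathcal S).\tag{3}$$

With $b=\lceil\log^3n\rceil$, let $\hat\Lambda(u)=n^{-1}\sum_{|t-t'|\le b}u_tu_{t'}$. Define $\hat\Lambda'$ likewise on the target sample. The estimator and its variance estimate are
$$\hat a=\arg\min_a\big\{\hat\Lambda(\hat w^a\hat\epsilon)+|a|^2/K\big\},\qquad \hat\mu=\hat P[\hat w^{\hat a}Y],$$
$$\hat V=\hat\Lambda(\hat w^{\hat a}\hat\epsilon)+\frac n{n'}\hat\Lambda'\big(\hat m(X')-\hat Q\hat m\big).$$
These are well defined with probability tending to one, and may be set arbitrarily otherwise.

### 3.2 Main Efficiency Bound

Let $\mathcal U_\delta$ be the set of laws in $\mathcal M_J$ whose source and target marginals on windows of length $\lceil1/\delta\rceil$ are within $\delta$ of those of $\mathbb P$ in total variation. Write $\mathbb P_n\to\mathbb P$ if $\mathbb P_n$ eventually lies in every $\mathcal U_\delta$.

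**Theorem 1 (Exact Efficiency Bound under Dependent Sampling).** Let $\mathbb P\in\mathcal M_J$ satisfy Assumption 5.

(a) With the infimum taken over all estimators,
$$\lim_{M\to\infty}\lim_{\delta\to0}\lim_{n\to\infty}\ \inf_{\tilde\mu}\sup_{\mathbb P'\in\mathcal U_\delta}E_{\mathbb P'}\min\big\{n(\tilde\mu-\mu(\mathbb P'))^2,M\big\}=V.$$
The limit in $n$ may be read as either $\liminf$ or $\limsup$. The estimator $\hat\mu$ attains this value.

(b) Along every sequence $\mathbb P_n\to\mathbb P$,
$$\sqrt{n/\hat V}\,\big(\hat\mu-\mu(\mathbb P_n)\big)\Rightarrow N(0,1),\qquad \hat V\le V+o_P(1).$$
Under $\mathbb P$ itself, $\hat V\to V$ in probability.

The proof is in Appendices A and B.

**Interpretation.** For independent pairs with the same marginal law, the source term is $E[\omega(X_0)^2\epsilon_0^2]$. The effective size of the labelled sample is therefore
$$n_{\rm eff}=n\,\frac{E[\omega(X_0)^2\epsilon_0^2]}{V_J}.\tag{4}$$
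Overlap fixes only the conditional mean of the weights. Their remaining freedom can be used to cancel correlated residuals. Persistence of the loss surface $m$ enters only through the target sequence.

**Confidence Intervals.** By part (b), $\hat\mu\pm z_{1-\alpha/2}(\hat V/n)^{1/2}$ has asymptotic coverage $1-\alpha$, locally uniformly over the model.

### 3.3 Separating Overlap and Dependence

Suppose that $E[\epsilon_0\mid\mathbf X]=0$ and $E[\epsilon_0\epsilon_k\mid\mathbf X]=\gamma(k)$, with $\gamma$ summable. Put $f(\lambda)=\sum_k\gamma(k)e^{ik\lambda}$. Suppose also that $\omega=\sum_j\omega_j$ is an orthogonal expansion in $L^2(P)$ into nonzero terms satisfying
$$E[\omega_j(X_k)\mid X_0]=r_j(k)\,\omega_j(X_0)\qquad(k\in\mathbb Z).\tag{5}$$
Let $S_j$ be the spectral probability measure of the autocorrelation $r_j$.

Condition (5) holds for eigenfunctions of a reversible Markov chain. It also holds for Gaussian covariates with covariance $r(k)I_d$, mapped coordinatewise to $[0,1]$. There $\omega_j$ is the Hermite component of degree $j$, and $r_j=r^j$.

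**Theorem 2 (Three Spectral Means).** Under these conditions and Assumptions 1–4,
$$V_{\{0\}}=\sum_j\|\omega_j\|_2^2\int f\,dS_j,\qquad V_{\mathbb Z}=\sum_j\|\omega_j\|_2^2\Big(\int f^{-1}dS_j\Big)^{-1}.$$
If the covariates are Markov, then also
$$V_{\mathbb Z_{\le0}}=\sum_j\|\omega_j\|_2^2\exp\int\log f\,dS_j .$$

The proof is in Appendix C. Overlap determines $\|\omega_j\|_2$, covariate dependence determines $S_j$, and residual dependence determines $f$.

### 3.4 Dense Sampling and Residual Smoothness

We now let the correlation length grow with $n$. This subsection uses its own model in place of Assumptions 1–5.

Let $X(t)$ be a centred Gaussian process in $\mathbb R^d$ with covariance $e^{-(t-t')^2/2}I_d$, so that $P=N(0,I_d)$. For $i\le n$, we observe $X(i\Delta)$ and
$$Y_i=m(X(i\Delta))+\epsilon(i\Delta)+e_i.$$
The $e_i$ are independent $N(0,\sigma_0^2)$, with $\sigma_0\ge0$. The process $\epsilon$ is centred Gaussian with Matérn covariance
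$$\gamma(t)=\frac1{2\pi}\int e^{it\lambda}f(\lambda)\,d\lambda,\qquad f(\lambda)=\sigma^2(1+\tau^2\lambda^2)^{-\kappa},$$
where $\sigma,\tau>0$ and $\kappa>1/2$. The three processes $X$, $\epsilon$ and $e$ are independent.

The covariates follow the model of Zaytsev et al. with correlation length $1/\Delta$. Their effective sample size is of order $T=n\Delta$.

Let $Q$ be any compactly supported probability measure. We treat $Q$ and the laws of $X,\epsilon,e$ as known. With orthonormal Hermite polynomials $h_\alpha$ and $G\sim N(0,1)$, define
$$Q_j=\sum_{|\alpha|=j}(Qh_\alpha)h_\alpha,\qquad \iota_j=E\frac1{f(\sqrt j\,G)},\qquad V(Q)=\sum_{j\ge0}\frac{\|Q_j\|_2^2}{\iota_j}.$$

**Theorem 3 (Risk Estimation without a Density Ratio).** Fix $\zeta>0$, and let $T\to\infty$ with $\Delta\le T^{-\zeta}$. There is a finite $s_0(d,\kappa,\zeta)$ such that, for every $s\ge s_0$,
$$\lim_{M\to\infty}\lim_{T\to\infty}\ \inf_{\tilde\mu}\sup_{\|m\|_{C^s(\mathbb R^d)}\le1}E\min\{T(\tilde\mu-Qm)^2,M\}=V(Q).$$
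Randomized estimators are allowed, and the inner limit may be either $\liminf$ or $\limsup$.

If $2\kappa>d$, then $V(Q)$ is always finite. If $2\kappa<d$, it is finite exactly when
$$\iint|x-y|^{2\kappa-d}\,Q(dx)\,Q(dy)<\infty .$$
If $2\kappa=d$, the same criterion holds with integrand $\log_+(1/|x-y|)$.

The proof is in Appendix D.

**The Role of Smoothness.** A target with a bounded density on an affine subspace of codimension less than $2\kappa$ admits the parametric rate. Smoother residuals therefore permit more singular targets.

When $2\kappa>d$, the kernel $k_*(x,y)=\sum_\alpha h_\alpha(x)h_\alpha(y)/\iota_{|\alpha|}$ is finite, and
$$V(Q)=\sigma^2+\operatorname{MMD}_{k_*}^2(P,Q).$$
The statistical price of the shift is then exactly a squared kernel mean discrepancy, with a kernel determined by the dependence.

## 4 Examples

**Independent Residuals.** Suppose that, given $\mathbf X$, the residuals are independent and centred with variances $\sigma^2(X_t)$. Then $A$ is multiplication by $\sigma^2(X_0)$. Lemma 1 gives $w^*=\omega(X_0)$, so $n_{\rm eff}=n$. In this setting, persistence of the source covariates costs nothing to first order, however smooth the loss is.

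**Autoregressive Residuals.** Take independent covariates and $\gamma(k)=\sigma^2\varphi^{|k|}$, and put $\chi^2=\|\omega-1\|_2^2$. Theorem 2 gives
$$V_J=\sigma^2\Big(\frac{1+\varphi}{1-\varphi}+c_J\chi^2\Big),\qquad c_{\{0\}}=1,\quad c_{\mathbb Z_{\le0}}=1-\varphi^2,\quad c_{\mathbb Z}=\frac{1-\varphi^2}{1+\varphi^2}.$$
Here the costs of dependence and overlap add. If $\varphi=1-1/\chi$ and $\chi\to\infty$, then $V_{\{0\}}\sim\sigma^2\chi^2$, while $V_{\mathbb Z}\sim3\sigma^2\chi$. For $J=\mathbb Z$, density-ratio weights thus lose an unbounded factor, and $n_{\rm eff}/n\sim\chi/3$.

**A Target That Is Never Visited.** In Theorem 3, take $d=3$, Matérn-$3/2$ residuals ($\kappa=2$) and $Q=\delta_0$. The trajectory almost surely misses the origin. Mehler's formula (11) nevertheless gives
$$V(\delta_0)=\sigma^2\sum_{k\ge0}\frac{(2k+1)\binom{2k}{k}4^{-k}}{1+4\tau^2k+12\tau^4k^2}<\infty .$$
Hence $m(0)$ is estimable at rate $T^{-1/2}$. With $T$ independent observations, the optimal rate is $T^{-s/(2s+3)}$ (Stone, 1980).

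## 5 Conclusion and Limitations

The effective sample size for risk estimation is the ratio (4). Mean-matching weights that use neighbouring covariates attain it. Under dense sampling, correlated residuals can remove the need for a density ratio.

**Limitations and Future Work.** The results are asymptotic, and we report no experiments. The optimal weights may be negative, and choosing $J$ too large can cause bias. The lower bound in Theorem 1 is local in finite-dimensional marginals, so it is not a convolution theorem for contiguous alternatives. Theorem 3 assumes known Gaussian laws. Neither $s>d$ nor $s_0$ is claimed to be the minimal smoothness.

# Supplementary Materials

## A Lower Bound via Cutting and Tilting (Proof of Theorem 1(a))

We tilt the law of a finite block so that its regression function moves by an exact amount. We then assemble independent blocks into a stationary process in $\mathcal U_\delta$.

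**Lemma 2 (Truncated van Trees Inequality).** Consider a smooth family of densities indexed by $|\theta|\le h/\sqrt N$, with Fisher information at most $NI$. Suppose $0<\mu_-\le\mu'(\theta)\le\mu_+$. For $M\ge4h^2\mu_+^2$, every estimator satisfies
$$\sup_\theta E_\theta\min\{N(\tilde\mu-\mu(\theta))^2,M\}\ge\frac{\mu_-^2}{I+\pi^2/h^2}.$$

*Proof.* Projecting $\tilde\mu$ onto the range of $\mu$ does not increase the loss and makes the truncation inactive. The van Trees inequality (Gill and Levit, 1995) bounds the Bayes squared error below by $(E\mu')^2$ divided by the sum of the average information and the prior information. The squared-cosine prior on this interval has information $\pi^2N/h^2$. ∎

Let $\mathcal G_t^\ell=\sigma(X_u:u\in(t+J)\cap[1,\ell])$.

**Lemma 3 (Exact Tilting of a Block).** For every $\eta>0$, there are a polynomial $g$ with $|Qg-V_J|\le\eta$ and a constant $C_\eta$ with the following property. For each $\ell$ there is a centred function $\phi_\theta$ of $(X,Y)_{1:\ell}$, affine in $\theta$ with bounded coefficients, such that
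$$E\big[(1+\theta\phi_\theta)\{\epsilon_t-\theta g(X_t)\}\mid\mathcal G_t^\ell\big]=0\qquad(1\le t\le\ell),\tag{6}$$
$$E\phi_0^2\le\ell(V_J+\eta)+C_\eta.\tag{7}$$

*Proof.* Approximate $w^*$ in $L^2(\mathcal G_0)$ by a bounded function $w$ of finitely many lags, and approximate $g^*$ by a polynomial $g$. By Lemma 1, we can arrange $|Qg-V_J|\le\eta$ and
$$\big(\langle w,Aw\rangle^{1/2}+c^{-1/2}\|g(X_0)-Aw\|_2\big)^2<V_J+\eta.\tag{8}$$

Let $I_\ell$ be the set of $t\in[1,\ell]$ for which all arguments of $w_t$ lie in the block. It omits a bounded number of indices at the two ends. Put
$$S=\sum_{t\in I_\ell}w_t\epsilon_t,\qquad \tilde Y=Y_{1:\ell}-E[Y_{1:\ell}\mid X_{1:\ell}],\qquad \Sigma=E[\tilde Y\tilde Y^\top\mid X_{1:\ell}].$$
The law of total variance and Assumption 4 give $\Sigma\succeq cI$. Define
$$r_t(\theta)=g(X_t)-E\big[S\{\epsilon_t-\theta g(X_t)\}\mid\mathcal G_t^\ell\big],\qquad \phi_\theta=S+r(\theta)^\top\Sigma^{-1}\tilde Y.$$
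Both terms of $\phi_\theta$ are bounded and centred. Moreover,
$$E\big[r(\theta)^\top\Sigma^{-1}\tilde Y\,\{\epsilon_t-\theta g(X_t)\}\mid X_{1:\ell}\big]=r_t(\theta).$$
Hence $E[\phi_\theta\{\epsilon_t-\theta g(X_t)\}\mid\mathcal G_t^\ell]=g(X_t)$. Together with $E[\epsilon_t\mid\mathcal G_t^\ell]=0$, this proves (6).

Next, $ES^2/\ell\to\langle w,Aw\rangle$. The variable $E[S\epsilon_t\mid\mathcal G_t]$ is the shift of $\sum_{u\in I_\ell}A_{u-t}w$. Conditioning further on $\mathcal G_t^\ell$ is a contraction, so
$$\|r_t(0)\|_2\le\|g(X_0)-Aw\|_2+\|w\|_2\sum_{k:\,t+k\notin I_\ell}\|A_k\|.$$
By Assumption 5, the square of the last term has average $o(1)$ over $t\le\ell$. The second term of $\phi_0$ has second moment at most $c^{-1}\sum_t\|r_t(0)\|_2^2$. Minkowski's inequality and (8) now give $\limsup_\ell E\phi_0^2/\ell<V_J+\eta$, which implies (7). ∎

**Stationary Alternatives.** Fix a large integer $L$, and mark each integer independently with probability $1/L$. A *segment* runs from one mark to just before the next. Split each segment, from the left, into *blocks* of length $L^3$ and a shorter remainder. The blocks form a stationary partition, and their starting points have density at most $2/L$.

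Fill the blocks independently. A source block of length $\ell$ has density $1+\theta\phi_\theta$ relative to the law of $(X,Y)_{1:\ell}$. Construct the target independently in the same way, with block density
$$1+\theta\rho^{-1}\sum_{t\le\ell}\{m(X'_t)-\mu\}.$$
Since $\ell\le L^3$, all these densities are $1+O_L(|\theta|)$, and so are positive for small $\theta$. Call the resulting stationary law $\mathbb P_{L,\theta}$.

**Lemma 4 (The Alternatives Lie in the Model).** Given $\delta>0$, we have $\mathbb P_{L,\theta}\in\mathcal U_\delta$ for all large $L$ and all $|\theta|\le\theta_0(L)$, where $\theta_0(L)>0$. The regression function is $m+\theta g$.

*Proof.* By (6) and independence of the blocks, $Y_t-(m+\theta g)(X_t)$ is centred given $\mathcal G_t$ and the partition. This gives Assumption 1 for small $\theta$. The covariate densities change by factors $1+O_L(|\theta|)$, which preserves Assumption 2.

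Given all covariates and the partition, each block of labels has covariance at least $c(1-O_L(|\theta|))I$. The law of total variance then gives Assumption 4. A window of length $k$ crosses a block boundary with probability at most $2k/L$, so its law is within $2k/L+O_L(|\theta|)$ of the original.

It remains to check mixing. The coefficient $\beta_{L,\theta}(k)$ is the total variation distance between the joint law of the past $(t\le0)$ and future $(t\ge k)$ and the product of their marginals. Changing the joint law by $x$ in total variation changes this distance by at most $3x$. We use two bounds.

First, generate each segment from an independent seed attached to its first time. If $[1,\lfloor k/2\rfloor]$ contains a mark, the past is determined by the marks and seeds up to time $\lfloor k/2\rfloor$. If $(\lfloor k/2\rfloor,k]$ contains a mark, the future is determined by the later ones. Thus
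$$\beta_{L,\theta}(k)\le6(1-1/L)^{\lfloor k/2\rfloor}.$$
In particular, $\sup_{k>L^3}e^{\sqrt k}\beta_{L,\theta}(k)\to0$ as $L\to\infty$.

Second, modify the construction by leaving the segments containing $0$ and $k$ unsplit and untilted. This changes the law by at most $Ce^{-L^2/2}+O_L(|\theta|)$. Given the marks, the modified past and future are within $\beta(k)$ of independent. By stationarity of $\mathbb P$, their conditional laws depend only on the marks at times $\le0$ and at times $>k$, respectively. These two sets of marks are independent. Averaging over them gives
$$\beta_{L,\theta}(k)\le\beta(k)+Ce^{-L^2/2}+O_L(|\theta|).$$
For $k\le L^3$ we have $e^{\sqrt k}\le e^{L^{3/2}}$. The strict inequality in Assumption 3 therefore survives when $L$ is large and then $\theta$ is small. ∎

**Final Synthesis.** Reveal the partitions and every block that meets either sample. This can only help the estimator.

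A source block has information $E\phi_0^2+O_L(|\theta|)$. The revealed source blocks have total length at most $n+2L^3$ and expected number at most $1+2n/L$. A target block of length $\ell$ has information $\rho^{-2}v(\ell)+O_L(|\theta|)$, where
$$v(\ell)=\operatorname{Var}\sum_{t\le\ell}m(X'_t)=\ell V_{\rm te}+O(1).$$
By (7), for $|\theta|\le h/\sqrt n$ the total information is at most $n\{V+\eta+C'_\eta/L+o(1)\}$.

Let $\ell_0$ be the length of the target block containing $0$. Given $\ell_0$, the position of $0$ in that block is uniform. Also $E[1/\ell_0]$ is the density of block starts, which is at most $2/L$. The estimand $\mu(\theta)=Q_{L,\theta}(m+\theta g)$ is quadratic in $\theta$, and
$$\mu'(0)=Qg+\rho^{-1}E[v(\ell_0)/\ell_0]=V+O(\eta+1/L).$$
Apply Lemmas 2 and 4. The threshold on $M$ can be chosen independently of large $L$, and hence of $\delta$. Letting $n\to\infty$, $L\to\infty$, $h\to\infty$ and $\eta\to0$ proves the lower bound $V$. Attainment is shown at the end of Appendix B. ∎

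## B Attainment and Confidence Intervals (Proof of Theorem 1(b))

Population quantities in this appendix refer to $\mathbb P_n$, except for $V_J$, $V_{\rm te}$, $A$, $w^*$ and $g^*$. Write $\tilde O(x)$ for $O_P(x\log^Cn)$.

We use two standard facts about mixing. Bounded variables separated by $k$ steps have covariance at most $4\beta(k)$ times the product of their sup norms. A family of $r$ blocks with gaps $k$ is within $r\beta(k)$ of independence in total variation.

Suppose $u$ depends on a window of length $O(b)$ and $|u|\le n$. Using Cauchy–Schwarz at lags $O(b)$ and mixing at the others gives
$$\operatorname{Var}(\hat Pu)\le Cb\,Eu^2/n+O(n^{-10}).\tag{9}$$
The same holds for $\hat Q$.

**Step 1 (Projections).** Let $\Pi_n$ be the population least-squares projection onto $\mathcal S$. Choose an orthonormal basis $\mathbf e$ of $\mathcal S$ in $L^2(P)$, cube by cube. By Assumption 2 and equivalence of norms on polynomials,
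$$\sup_Eu^2\le CD\int_Eu^2\,dP$$
for every cube $E$ and every $u\in\mathcal S$. Consequently $\|\Pi_n\psi\|_\infty\le C\|\psi\|_\infty$.

The empirical Gram matrix $\hat\Gamma$ has $O(D)$ nonzero entries, each an average of variables with second moment $O(D)$. By (9), $\|\hat\Gamma-I\|=\tilde O(D/\sqrt n)=o_P(1)$. The coefficient vectors of $\hat\Pi\psi-\Pi_n\psi$ and $\hat\omega-\Pi_n\omega$ are
$$\hat\Gamma^{-1}\hat P[\mathbf e(\psi-\Pi_n\psi)]\qquad\text{and}\qquad\hat\Gamma^{-1}\{\hat Q\mathbf e-\hat P[\mathbf e\,\Pi_n\omega]\}.$$
The vectors multiplying $\hat\Gamma^{-1}$ are centred. By (9), these differences have $L^2$ norm $\tilde O(\sqrt{D/n})$ and sup norm $\tilde O(D/\sqrt n)$, simultaneously for $\psi\in\{Y,\psi_1,\dots,\psi_K\}$. Likewise $|\hat P[\mathbf e\epsilon]|=\tilde O(\sqrt{D/n})$. Taylor's theorem gives
$$\|m-\Pi_nm\|_\infty\le CD^{-s/d}.$$

**Step 2 (The Selected Weights).** Define
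$$w^a=\Pi_n\omega+\sum_{l\le K}a_l(\psi_l-\Pi_n\psi_l).$$
Let $\Lambda_n(a)\ge0$ be the long-run variance of $w^a_t\epsilon_t$. These summands are centred by Assumption 1. Let $a_n$ minimize $\Lambda_n(a)+|a|^2/K$, and put $V_n=\Lambda_n(a_n)$. Comparison with $a=0$ gives $V_n\le C$ and $|a_n|^2\le CK$.

The coefficients of the quadratic $a\mapsto\hat\Lambda(\hat w^a\hat\epsilon)$ differ from those of $\Lambda_n$ by $\tilde O(D/\sqrt n)$. Indeed, Step 1 controls the replacement of estimated functions, (9) controls each sample autocovariance, and mixing controls the lags beyond $b$. The penalized population objective has Hessian at least $2I/K$. Therefore
$$|\hat a-a_n|=\tilde O(D/\sqrt n),\qquad \hat\Lambda(\hat w^{\hat a}\hat\epsilon)=V_n+o_P(1).$$

**Step 3 (The Limiting Variance).** The functions $\omega$, $m$ and $E[\psi_l\mid X_0]$ are bounded ratios of densities that converge in $L^1$. They therefore converge in $L^2$ to their counterparts under $\mathbb P$. Their projections have the same limits, because the distance from any fixed $L^2$ function to $\mathcal S$ tends to zero.

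For fixed finitely supported $a$, the weights $w^a$ are uniformly bounded and depend on a fixed window. Dominated convergence over lags gives $\Lambda_n(a)\to\langle\bar w^a,A\bar w^a\rangle$, where, under $\mathbb P$,
$$\bar w^a=\omega+\sum_la_l(\psi_l-E[\psi_l\mid X_0]).$$
These weights are dense in the feasible set of (1). Since $|a|^2/K\to0$, we get $\limsup V_n\le V_J$. The argument for (2), with $Ew^{a_n}=1$, gives $V_n\ge1/C_0$.

If $\mathbb P_n=\mathbb P$, positivity of $A$ gives
$$V_n\ge2\langle w^{a_n},g^*\rangle-V_J.$$
The weights are bounded in $L^2$ by (2), and $\langle w^{a_n},\Pi_ng^*\rangle=Q\Pi_ng^*\to V_J$. Hence $V_n\to V_J$ in this case.

The same dominated convergence shows that the target long-run variance tends to $V_{\rm te}$. The argument of Step 2 shows that $\hat\Lambda'$ estimates it consistently. Thus $\hat V=V_n+V_{\rm te}/\rho+o_P(1)$.

**Step 4 (Normal Approximation).** Apply (3) to $\Pi_nm$. Since $\max_t|\hat w^{\hat a}_t|=\tilde O(1)$,
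$$\hat\mu-\mu=\hat P[\hat w^{\hat a}\epsilon]+(\hat Q-Q)m+\tilde O(D^{-s/d}).$$
The difference $\hat w^{\hat a}-w^{\hat a}$ lies in $\mathcal S$ and has norm $\tilde O(\sqrt{D/n})$. By the bound on $\hat P[\mathbf e\epsilon]$, it contributes $\tilde O(D/n)$. Replacing $\hat a$ by $a_n$ also costs $\tilde O(D/n)$, by (9) and Step 2. The choice of $\nu$ now gives
$$\hat\mu-\mu=\hat P[w^{a_n}\epsilon]+(\hat Q-Q)m+o_P(n^{-1/2}).\tag{10}$$

The two averages are independent. Their summands are centred, with polylogarithmic bounds and window lengths. Split each sum into blocks of length $\lfloor n^{1/4}\rfloor$ separated by gaps of length $2b$.

After scaling by $n^{-1/2}$, the gaps and the final remainder have vanishing variance. The blocks are asymptotically independent in total variation. Each block sum is bounded by $o(\sqrt n)$, and its variance equals its length times the long-run variance, up to a polylogarithmic term. The Lindeberg theorem and Step 3 prove part (b).

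Finally, suppose the limiting risk of $\hat\mu$ in part (a) exceeded $V$. Then, for some $M$, it would do so along a subsequence of laws $\mathbb P_n\to\mathbb P$. This contradicts part (b). ∎

## C Spectral Formulas (Proof of Theorem 2)

Let $U$ be the unitary shift $w\mapsto w_1$ on $L^2(\mathbf X)$. Then
$$Aw=E[f(U)w\mid\mathcal G_0],\qquad f(U)=\sum_k\gamma(k)U^k.$$
Assumption 4 gives $f\ge c$. By the Wiener–Lévy theorem, $1/f$ and $\log f$ have summable Fourier coefficients. For any function $H$ with summable Fourier coefficients, (5) gives
$$E[H(U)\omega_j(X_0)\mid X_0]=\Big(\int H\,dS_j\Big)\omega_j(X_0).$$

**Current Covariate.** The only feasible weight is $\omega(X_0)$. Take $H=f$.

**Whole Path.** Put $g=\sum_j\omega_j/\int f^{-1}dS_j$ and $w=f(U)^{-1}g(X_0)$. Taking $H=1/f$ shows that $w$ is feasible. Since $Aw=g(X_0)$, Lemma 1 gives $V_{\mathbb Z}=\langle\omega,g\rangle$.

**Past Covariates.** For Markov covariates, $r_j(k)=\varrho_j^{|k|}$ with $\varrho_j=r_j(1)$. Write $\log f=\sum_kc_ke^{ik\lambda}$, and set
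$$F(z)=\exp\Big(c_0/2+\sum_{k\ge1}c_kz^k\Big).$$
Both $F$ and $1/F$ have summable Taylor coefficients, and $f(U)=F(U)F(U^{-1})$. The weight
$$w=F(U^{-1})^{-1}\sum_jF(\varrho_j)\omega_j(X_0)$$
is $\mathcal G_0$-measurable, and it is feasible by (5). The Markov property gives
$$Aw=E\Big[F(U)\sum_jF(\varrho_j)\omega_j(X_0)\,\Big|\,\mathcal G_0\Big]=\sum_jF(\varrho_j)^2\omega_j(X_0).$$
Since $F(\varrho_j)^2=\exp\sum_kc_k\varrho_j^{|k|}=\exp\int\log f\,dS_j$, Lemma 1 completes the proof. ∎

## D Dense Gaussian Trajectories (Proof of Theorem 3)

Let $\mathsf O_t$ be the Ornstein–Uhlenbeck semigroup, with generator $\mathcal L=\nabla^2-x\cdot\nabla$. It multiplies Hermite components of degree $j$ by $e^{-jt}$. Its symmetric kernel relative to $P$ is given by Mehler's formula:
$$\mathsf M_t(x,y)=\sum_\alpha e^{-|\alpha|t}h_\alpha(x)h_\alpha(y)=(1-e^{-2t})^{-d/2}\exp\Big\{\frac{|y|^2}2-\frac{|y-e^{-t}x|^2}{2(1-e^{-2t})}\Big\}.\tag{11}$$
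Thus $\mathsf O_tQ:=\int\mathsf M_t(\cdot,y)\,Q(dy)=\sum_je^{-jt}Q_j$ is bounded by $Ct^{-d/2}$ for $t\le1$.

If $u$ is a Hermite component of degree $j$, then
$$E[u(X(t))\mid X(0)]=e^{-jt^2/2}u(X(0)).\tag{12}$$
The spectral measure of $u(X(\cdot))$ is therefore $\|u\|_2^2$ times the law of $\sqrt jG$. Different degrees are orthogonal at all lags. Also $\iota_j\asymp(1+j)^\kappa$. Fix an integer $N\ge\kappa$.

### D.1 The Energy Criterion

By (11) and Tonelli's theorem,
$$\sum_j\frac{\|Q_j\|_2^2}{(1+j)^\kappa}=\frac1{\Gamma(\kappa)}\int_0^\infty t^{\kappa-1}e^{-t}\iint\mathsf M_t\,dQ\,dQ\,dt.$$
The range $t\ge1$ contributes a finite amount. On compact sets and for $t\le1$,
$$\mathsf M_t(x,y)\asymp t^{-d/2}\exp\{-|x-y|^2/(4\sinh t)\}.$$
Integrating against $t^{\kappa-1}$ gives a bounded, logarithmic or Riesz kernel according as $2\kappa>d$, $2\kappa=d$ or $2\kappa<d$. This proves the criterion.

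### D.2 Lower Bound

Take $m=\theta g$ with $g\in C_c^\infty$, and reveal the whole trajectory. Let $g_j$ be the Hermite components of $g$, and put
$$I(g)=\sum_j\iota_j\|g_j\|_2^2\le C\|(1-\mathcal L)^Ng\|_2^2 .$$
Choose $\chi\in C_c^\infty(\mathbb R)$ equal to one on $[0,1]$, and set $u(t)=\chi(t/T)g(X(t))$.

Given the trajectory, the information is $\mathbf u^\top\Sigma^{-1}\mathbf u$, where $\mathbf u=(u(i\Delta))_{i\le n}$ and $\Sigma$ is the noise covariance. Fourier inversion and Cauchy–Schwarz give, for every vector $a$,
$$(a^\top\mathbf u)^2\le(a^\top\Sigma a)\,\frac1{2\pi}\int|\hat u|^2/f.$$
The expected information is therefore at most
$$\frac1{2\pi}E\int\frac{|\hat u|^2}f=T\sum_j\|g_j\|_2^2\int\frac{|\hat\chi(z)|^2}{2\pi}\,E\frac1{f(\sqrt jG+z/T)}\,dz=T\{\|\chi\|_2^2I(g)+o(1)\}.$$
Dominated convergence applies because $1/f(x+y)\le C(1+y^2)^\kappa/f(x)$. Lemma 2, followed by $h\to\infty$ and $\|\chi\|_2\to1$, gives the lower bound $(Qg)^2/I(g)$.

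The polynomial $\sum_{j\le j_0}Q_j/\iota_j$ has $Qg=I(g)=\sum_{j\le j_0}\|Q_j\|_2^2/\iota_j$. Multiplying it by expanding smooth cutoffs eventually preserves $Qg$, and the resulting values of $I(g)$ converge. Letting $j_0\to\infty$ gives the lower bound $V(Q)$, whether finite or infinite.

### D.3 Upper Bound

Assume $V(Q)<\infty$, and fix $\eta>0$.

**Weights.** For an even polynomial $H$, let $H(i\partial_t)$ be the differential filter with transfer function $H$. By (12), for $u$ of Hermite degree $j$,
$$E[H(i\partial_t)u(X(t))\mid X(t)]=E[H(\sqrt jG)]\,u(X(t)).\tag{13}$$
The polynomial $H_*(\lambda)=\sum_{k=0}^N\binom Nk\lambda^{2k}/EG^{2k}$ satisfies
$$EH_*(\sqrt jG)=(1+j)^N,\qquad (1+j)^{-2N}E[(H_*^2f)(\sqrt jG)]\le C_1/\iota_j.\tag{14}$$

Choose $j_0$ with $C_1\sum_{j>j_0}\|Q_j\|_2^2/\iota_j\le\eta$. For $j\le j_0$, approximate $1/(\iota_jf)$ by even polynomials in $L^2$ of the law of $\sqrt jG$, and normalize. This gives even polynomials $H_j$ with $EH_j(\sqrt jG)=1$ and
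$$\sum_{j\le j_0}\|Q_j\|_2^2\,E[(H_j^2f)(\sqrt jG)]\le V(Q)+\eta.$$

Put $\vartheta=\min\{\zeta/3,1/(40d)\}$ and $t_*=T^{-2\vartheta/(d+2N+1)}$. Fix an integer $R$ with $t_*^R=o(T^{-1/2})$, and take $s_0=2R$. Define
$$u=(1-\mathcal L)^{-N}\{1-(1-\mathsf O_{t_*})^R\}Q,$$
$$w(t)=H_*(i\partial_t)u(X(t))+\sum_{j\le j_0}\big\{H_j-(1+j)^{-N}H_*\big\}(i\partial_t)\,Q_j(X(t)).$$
The weights use finitely many derivatives of the trajectory. Given the sampled covariates, these derivatives have a known law and are independent of the labels, so the estimator can simulate them.

The operators $\mathsf O_t$ and $(1-\mathcal L)^{-1}$ are contractions on $L^\infty$, and $\|\nabla^k\mathsf O_tv\|_\infty\le Ct^{-k/2}\|v\|_\infty$. Hence $\|\nabla^ku\|_\infty\le Ct_*^{-(d+k)/2}$. The chain rule gives
$$\|w(0)\|_4+\|\dot w(0)\|_4\le CT^\vartheta.\tag{15}$$

**Bias.** By (13) and (14), $E[w(0)\mid X(0)]$ is the function $\{1-(1-\mathsf O_{t_*})^R\}Q$ evaluated at $X(0)$. Thus
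$$E[w\,m(X)]-Qm=-Q(1-\mathsf O_{t_*})^Rm=O(t_*^R)=o(T^{-1/2}).\tag{16}$$
Here we used $\mathsf O_{t_*}-1=\int_0^{t_*}\mathsf O_t\mathcal L\,dt$, the bound $|\mathcal L^Rm(x)|\le C(1+|x|)^R$, and the compact support of $Q$.

**Noise.** Let $\gamma_w(t)=E[w(0)w(t)]$. By (15), $\|\gamma_w\|_{C^1}\le CT^{2\vartheta}$. The Matérn covariance $\gamma$ is positive and decreasing in $|t|$, with exponential tails. A Riemann-sum bound therefore gives
$$\begin{aligned}
T\,E\big(\hat P[w(\epsilon+e)]\big)^2&=\Delta\sum_{|k|<n}\Big(1-\frac{|k|}n\Big)(\gamma_w\gamma)(k\Delta)+\Delta\sigma_0^2Ew^2\\
&=\int\gamma_w\gamma+O\big(T^{2\vartheta}(\Delta+T^{-1})\big).
\end{aligned}$$
The error tends to zero.

In degree $j$, the weight is obtained by filtering $Q_j(X(\cdot))$ with
$$H_{j,T}=\{1-(1-e^{-jt_*})^R\}\frac{H_*}{(1+j)^N}+\mathbf 1_{j\le j_0}\Big\{H_j-\frac{H_*}{(1+j)^N}\Big\}.$$
Consequently
$$\int\gamma_w\gamma=\sum_j\|Q_j\|_2^2\,E[(H_{j,T}^2f)(\sqrt jG)].$$
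For $j\le j_0$, the coefficients of $H_{j,T}$ converge to those of $H_j$. For $j>j_0$, (14) applies. The upper limit of this sum is thus at most $V(Q)+2\eta$.

**Empirical Imbalance.** Let $Z(t)$ collect $X(t)$ and the derivatives used in $w(t)$. It is a nondegenerate Gaussian vector. For jointly Gaussian vectors, the maximal correlation between square-integrable functions equals the maximal linear correlation (Kolmogorov and Rozanov, 1960). Between $Z(0)$ and $Z(t)$ it is at most $Ce^{-t^2/4}$. Hence, for every square-integrable $\Psi$,
$$\operatorname{Var}\big(\hat P\Psi(Z)\big)\le C\,E\Psi(Z)^2/T.\tag{17}$$
Put $\xi(v)=\hat P[w\,v(X)]-E[w\,v(X)]$.

Divide each axis into $k=\lceil T^{1/(4d)}\rceil$ intervals of equal Gaussian probability. This gives $D=k^d$ cells. Let $m_D$ be the cellwise $P$-average of $m$. The bounded intervals on each axis have total length $O(\sqrt{\log k})$. Since $m$ is bounded and Lipschitz,
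$$\|m-m_D\|_4\le C(\sqrt{\log k}/k)^{1/4}\le Ck^{-1/5}.$$

Let $\hat m$ equal $D\hat P[Y\mathbf 1_E(X)]$ on each cell $E$. Each cell value is unbiased for that of $m_D$. Its variance is at most $CD/T$, by (17) and $\Delta\sum_i\gamma(i\Delta)\le C$. Define
$$\hat\mu=\hat P[wY]-\xi(\hat m).$$
By (16),
$$\hat\mu-Qm=\hat P[w(\epsilon+e)]+\xi(m-m_D)+\xi(m_D-\hat m)+o(T^{-1/2}).$$

From (15) and (17),
$$E|\xi(m-m_D)|\le CT^{\vartheta-1/2}k^{-1/5}=o(T^{-1/2}).$$
Cauchy–Schwarz over the cells gives
$$E|\xi(m_D-\hat m)|\le\Big(\frac{CD^2}T\Big)^{1/2}\Big(\frac{C\,Ew^2}T\Big)^{1/2}\le CT^{\vartheta-3/4}=o(T^{-1/2}).$$
These bounds are uniform in $m$. The truncated square is Lipschitz, so the limiting risk is at most $V(Q)+2\eta$. The value of $s_0$ does not depend on $\eta$, and letting $\eta\to0$ completes the proof. ∎
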